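# ESTIMATING THE SIZE OF A JUMP AS WELL AS THE BEST KERNEL, AT MOST LOCATIONS OF AN ARBITRARY SEQUENCE

Claude

*Autonomous unpublished manuscript*

> A jump of unknown size is added, at a given location, to an arbitrary real sequence with $N$ increments. We propose an estimator of the size that learns its kernel from the same sequence. Let $w=o(N/\log N)$. After $o(N)$ locations are excluded, its squared error, summed over the possible locations, is at most $1+o(1)$ times that of the best linear kernel of half-width $w$ chosen in hindsight. The inequality is deterministic and assumes nothing about trend or noise. For a suitable constant factor it suffices to exclude $O(w\log w)$ locations, and no estimator can do with $o(w)$. A randomized version competes with kernels that change between intervals, provided each kernel is shorter than its interval by a power of $\log N$. As an application, we treat fixed-design regression with a Sobolev trend, iid errors of finite variance and a dominant jump at an unknown, uniformly distributed location. An explicit risk is attained without knowledge of the smoothness. For normal errors and truncated quadratic loss, it is asymptotically minimax.

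*Key words and phrases.* Size of jump value, kernel selection, individual sequence, oracle inequality, exact minimax constant.

## 1. Introduction

The effect of an intervention is often measured by subtracting a weighted average of the observations before it from a weighted average of those after it. The quality of the answer depends on the weights. Long averages suppress noise but pick up trend, and seasonal patterns or correlated errors may call for weights of quite another shape. These features of the data are seldom known.

Wu and Chu (1993) study such differences of kernel estimators for a Lipschitz trend with iid errors. Their Remark 2 raises the problem of choosing the bandwidth and the two kernels for the jump size. It observes that the best choice depends on the unknown trend and errors, and leaves the performance of a data-driven choice open. Related estimators appear in Müller (1992) and Loader (1996).

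The problem has since become central to regression discontinuity analysis. Imbens and Kalyanaraman (2012) estimate the best bandwidth for a given kernel and a smooth trend. Armstrong and Kolesár (2018) and Imbens and Wager (2019) optimize all the weights over a specified smoothness class, and Ghosh, Imbens and Wager (2025) estimate the radius of that class. At a fixed location, adaptation to unknown smoothness has an unavoidable cost [Lepski (1990)]. We therefore assess an estimator over all the places where the jump might have occurred. This is the appropriate criterion when the time of the intervention is randomized. Ganong and Jäger (2018) use this viewpoint to calibrate tests.

We show that, under this criterion, the selection problem can be solved with no model at all. One estimator does asymptotically as well as every kernel of nearly any length, on every sequence, outside a vanishing proportion of locations.

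The closest earlier results are of two kinds. The first concerns recovery of a signal in Gaussian white noise. Cavalier and Tsybakov (2001) compete with monotone linear smoothers. Juditsky and Nemirovski (2009), Harchaoui, Juditsky, Nemirovski and Ostrovskii (2018) and Ostrovskii (2024) compete with unknown convolution filters, with bounds involving the noise level, a norm of the filter and logarithms. The second kind concerns prediction of individual sequences [Singer and Feder (1999) and Vovk (2001)]. No noise model is needed there, but a filter of length $w$ costs an additive regret of order $w\log N$ for bounded data. That is too much for the present problem. With a Lipschitz trend and iid errors, the usual $w$ has order $N^{2/3}$, while the total loss to be matched has order $N^{1/3}$. Our bound has no additive term.

Section 2 describes the estimators. Section 3 gives the oracle inequalities, a lower bound on the number of excluded locations and the application to regression. Section 4 contains examples, and Section 5 contains the proofs.

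## 2. Regression settings and kernel-type estimators

The observations are

$$Y_i=Z_i+d\,I_{[i\ge t]},\qquad i=0,1,\dots,N. \tag{2.1}$$

Here $Z_0,\dots,Z_N$ are arbitrary real numbers, comprising the trend, the errors and any other jumps. The size $d$ is unknown. The location $t\in\{1,\dots,N\}$ is known until Theorem 4. Put $X_s=Z_s-Z_{s-1}$ and $W_s=Y_s-Y_{s-1}$. Then $W=X+d\mathbf 1_t$, where $\mathbf 1_t$ is the $t$th unit vector.

A *kernel of half-width* $w$ is a real vector $a=(a_j)_{|j|\le w}$ with $a_0=1$. It is *symmetric* if $a_j=a_{-j}$. It estimates $d$ by

$$(aW)_t=\sum_j a_jW_{t+j}=d+(aX)_t .$$

Summation by parts shows that these estimators are exactly the linear combinations of $Y_{t-w-1},\dots,Y_{t+w}$ whose weights add to $-1$ before $t$ and to $1$ from $t$ on. Each size estimator of Wu and Chu, evaluated midway between two design points, is of this form with $a$ symmetric. The total loss of a kernel is

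$$Q(a)=\sum_{s=w+1}^{N-w}(aX)_s^2. \tag{2.2}$$

For an interval $D$ of indices, $Q_D(a)$ denotes the same quantity computed from $(X_s)_{s\in D}$ alone.

We cannot minimize (2.2), because up to $2w+1$ of its terms contain the unobserved $X_t$. Deleting those terms does not settle the matter. There are only about $N/(2w)$ disjoint windows for fitting $2w$ weights, so the usual leave-one-block-out argument stops at $w\approx N^{1/2}$. Instead we alternate between removing the jump and refitting the kernel.

Fix an integer $L$ with $1\le L\le N/2$. For $x\in\mathbb R^N$, let $x^{(i)}=(x_{i+1},\dots,x_{i+L})^T$. Let $\Pi$ be the $L\times L$ matrix that reverses coordinates, and put

$$\Gamma(x)=\frac12\sum_{i=0}^{N-L}\left(x^{(i)}x^{(i)T}+\Pi x^{(i)}x^{(i)T}\Pi\right),\qquad V(x)=\frac{L}{\operatorname{tr}\Gamma(x)^{-1}},$$

with $V(x)=0$ if $\Gamma(x)$ is singular. For $\lambda>0$, define a symmetric kernel by

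$$a_j(x,\lambda)=\frac{\sum_k[(\Gamma(x)+\lambda I)^{-1}]_{k+j,k}}{\operatorname{tr}(\Gamma(x)+\lambda I)^{-1}},\qquad |j|<L. \tag{2.3}$$

For $t\in\mathcal T=\{L,\dots,N-L+1\}$, set $\lambda_k=100\cdot4^{-k}\sum_{s\ne t}W_s^2$ and

$$d^{(0)}=W_t,\qquad a^{(k)}=a(W-d^{(k)}\mathbf 1_t,\lambda_k),\qquad d^{(k+1)}=(a^{(k)}W)_t. \tag{2.4}$$

The proposed estimator is $\hat d_t=\lim_k d^{(k)}$. If $t\notin\mathcal T$, if $\lambda_0=0$ or if there is no finite limit, put $\hat d_t=W_t$. Let $\hat V_t=V(W-\hat d_t\mathbf 1_t)$. In all cases, $\hat d_t-d$ and $\hat V_t$ do not depend on $d$.

The ingredients of (2.4) have a history. Formula (2.3) gives the normalized coefficients of the reciprocal of Capon's (1969) spectral estimate [Musicus (1985)]. It is thus an empirical form of Kolmogorov's (1941) interpolator. Ostrovskii (2024) similarly averages the diagonals of a projection matrix. Janssen, Veldhuis and Vries (1986) alternate between fitting an autoregression and filling in missing values. A fixed point of our step is a stationary point of a log-determinant, a criterion used for Hankel matrices by Fazel, Hindi and Boyd (2003). Reweighting with a decreasing ridge appears in Mohan and Fazel (2012). Our contribution is the guarantee for every sequence.

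We next allow the kernel to vary along the sequence. Let $N\ge3$, $0<\eta\le1/10$ and $\gamma=\eta^5(\log N)^{-3}$. A *cell* is a set $J=\{k2^j+1,\dots,(k+1)2^j\}\subset\{1,\dots,N\}$ with $L_J=\lfloor\gamma|J|\rfloor\ge1$. The estimator $\hat d^*_t$ is computed in three steps.

1. On each cell containing $t$, apply (2.4) to $(W_s)_{s\in J}$ with $L=L_J$, obtaining $\hat d_J$ and $\hat V_J$. On every other cell put $\hat V_J=V((W_s)_{s\in J})$, again with $L=L_J$.
2. Draw a single $U$ uniformly from $[0,1]$. Round each positive $\hat V_J$ upward to the set $\{e^{\eta(k+U)}:k\in\mathbb Z\}$, and leave zeros unchanged.
3. Among families of disjoint cells covering at least $(1-3\eta)N$ indices, select one with the least sum of rounded values, breaking ties in a fixed order. If a selected cell $J$ contains $t$, put $\hat d^*_t=\hat d_J$. Otherwise put $\hat d_t^*=W_t$.

The rounding makes the selected family the same for most $t$. This device is borrowed from Impagliazzo, Lei, Pitassi and Sorrell (2022).

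## 3. Results

The letter $C$ denotes absolute constants. In a sum over $t$, the sequence $Z$ is fixed and the $t$th term is computed from the data (2.1) with the jump at $t$.

**THEOREM 1.** *Let $Z$ be any real sequence, $1\le L\le N/2$, $0<\eta\le1$ and $V=V(X)$. There is a set $E\subset\{1,\dots,N\}$, not depending on $d$, with*

$$|E|\le CL(\log L+\eta^{-1}),$$

*such that*

$$\sum_{t\notin E}(\hat d_t-d)^2\le(1+\eta)V \tag{3.1}$$

*and*

$$|\hat V_t-V|\le\eta^{1/2}V\qquad\text{for }t\notin E. \tag{3.2}$$

*Moreover, for kernels $a$ of half-width $w$,*

$$V\le(1-2w/L)^{-1}Q(a)\qquad\text{if $a$ is symmetric and }w<L/2, \tag{3.3}$$

$$V\le\left(1+C(w/L)^{1/3}\right)Q(a)\qquad\text{if }w\le L/16. \tag{3.4}$$

In particular, suppose that $L\to\infty$, $L=o(N/\log N)$ and $w=o(L)$. Taking $\eta=1/\log L$ gives, uniformly over all sequences,

$$|E|=o(N),\qquad\sum_{t\notin E}(\hat d_t-d)^2\le(1+o(1))\min_aQ(a), \tag{3.5}$$

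where the minimum is over all kernels of half-width $w$.

**THEOREM 2.** *Let $Z$ be any real sequence, $N\ge3$ and $0<\eta\le1/10$. There is a set $E$, depending on $Z$, $\eta$ and $U$, with $\mathbb E|E|\le C\eta N$ and the following property. Let $D_1,\dots,D_K$ be any disjoint intervals covering at least $(1-\eta)N$ indices. Let $a^1,\dots,a^K$ be any kernels whose half-widths satisfy $1\le w_k\le\eta^9|D_k|(\log N)^{-3}$. Then*

$$\sum_{t\notin E}(\hat d^*_t-d)^2\le(1+C\eta)\sum_{k=1}^KQ_{D_k}(a^k).$$

The next theorem shows that exceptional locations cannot be avoided, even if a large constant factor is conceded.

**THEOREM 3.** *For every $K\ge1$ there are $c>0$ and $w_0$ with the following property. Let $w\ge w_0$ and $N\ge3w$, and let $\tilde d_1,\dots,\tilde d_N$ be any measurable functions of the data. Then there are a sequence $Z$, a size $d$ and a symmetric kernel $a$ of half-width $w$ such that*

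$$\sum_{w<t\le N-w,\ t\notin E}(\tilde d_t-d)^2>KQ(a)\qquad\text{whenever }|E|\le cw.$$

We now return to the regression model

$$Y_i=r(i/n)+\sum_jd_jI_{[i\ge t_j]}+\varepsilon_i,\qquad i=1,\dots,n,$$

in which the locations are unknown. Fix integers $\beta,p\ge1$ and numbers $R,\delta>0$. The assumptions are as follows.

(A.1) The derivative $r^{(\beta-1)}$ is absolutely continuous, $\int_0^1(r^{(\beta)})^2\le R^2$ and $\sup|r|\le R$.

(A.2) The errors are iid with mean $0$ and variance $\sigma^2\in(0,\infty)$.

(A.3) The location $t_1$ is uniform on $\{1,\dots,n\}$ and independent of the errors. There are at most $p-1$ other jumps, at nonrandom locations at least $\delta n$ apart from one another. Also, $|d_1|\ge\delta+\max_{j\ge2}|d_j|$, an empty maximum being $0$.

Let $\Theta$ be the set of trends, sizes and nonrandom locations allowed by (A.1) and (A.3).

To estimate $d_1$, put $v=\lceil n^{0.55}\rceil$, $k=\lceil n^{0.6}\rceil$ and $m=\lceil n^{0.05}\rceil$. Let $\tilde t$ maximize

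$$\left|v^{-1}\sum_{i=0}^{v-1}(Y_{s+i}-Y_{s-1-i})\right| \tag{3.6}$$

over $v<s\le n-v+1$. Call $\{qk+1,\dots,qk+k\}$ slot $q$. Write the number of the slot containing $\tilde t$ as $c+sm$, where $0\le c<m$. For $i=0,\dots,N$, where $N=\lfloor n/(km)\rfloor-2$, let $\bar Y_i$ be the mean of the observations in slots $c+im+1,\dots,c+im+m-1$. The slot containing $\tilde t$ is thereby omitted.

Let $\hat d$ be the estimator $\hat d^*_s$ computed from $\bar Y$ with $\eta=1/\log N$. Put $\hat d=0$ when this is undefined. The construction uses none of $\beta$, $R$, $\sigma$, $p$ and $\delta$. Define

$$g=\left[\frac{(\beta+1)\sigma^2}{\pi\beta(2\beta+1)R^2n}\right]^{1/(2\beta+1)},\qquad\psi_n^2=\frac{\pi\beta\sigma^2}{(\beta+1)ng}.$$

**THEOREM 4.** *Under* (A.1) *through* (A.3), *for every $M<\infty$,*

$$\limsup_{n\to\infty}\ \sup_\Theta\ \mathbb E\min\{M,\psi_n^{-2}(\hat d-d_1)^2\}\le1. \tag{3.7}$$

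*If the errors are normal, then*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde d}\ \sup_\Theta\ \mathbb E\min\{M,\psi_n^{-2}(\tilde d-d_1)^2\}\ge1, \tag{3.8}$$

*where the infimum is over all estimators, including those given $\beta$, $R$, $\sigma$ and the locations.*

Several comments follow.

**REMARK 1** (The exceptional locations). The set $E$ depends on $Z$ and is not observed. Theorem 1 promises nothing at one prescribed location, and it compares our loss outside $E$ with the whole of $Q(a)$. If $t$ is drawn uniformly and independently of $Z$, it falls in $E$ with probability at most $CL(\log L+\eta^{-1})/N$.

**REMARK 2** (The range of bandwidths). For $2\le w\le N/8$, take $L=4w$ and $\eta=1$. Theorem 1 then matches every symmetric kernel of half-width $w$ within a factor $4$, outside $O(w\log w)$ locations. Theorem 3 shows that order $w$ is necessary. Likewise, (3.5) is attainable if $w=o(N/\log N)$ and is unattainable unless $w=o(N)$. We do not know whether the logarithm can be removed.

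**REMARK 3** (Confidence intervals). Let $\eta<1$ and $0<\alpha<1$. By (3.1), (3.2) and Markov's inequality, the interval

$$\hat d_t\pm\left[\frac{(1+\eta)\hat V_t}{(1-\eta^{1/2})\alpha N}\right]^{1/2}$$

misses $d$ at no more than $\alpha N+|E|$ locations. Outside $E$, its length is controlled by the root mean squared error of the best kernel, through (3.3) and (3.4). No undersmoothing is involved.

**REMARK 4** (Other designs and other jumps). Theorems 1 and 2 use only the order of the observations. They therefore hold for any design, the competitors being kernels in the ranks of the design points, as in Remark 8 of Wu and Chu (1993). For equally spaced data, a change in slope alters a single second difference. The same theorems apply to it when $X$ and $W$ denote second differences.

## 4. Examples

The following examples are analytic. We have not optimized the constants or studied performance by simulation.

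First, suppose that $X$ satisfies a linear recurrence of order less than $L/2$. For instance, $Z$ may be a polynomial plus sinusoids of unknown frequencies and arbitrary amplitudes. Convolving the recurrence with its reversal and normalizing gives a symmetric kernel with $Q(a)=0$. Hence $\hat d_t=d$ exactly at all but $CL(1+\log L)$ locations.

Second, let $X$ equal $(\frac14,\frac12,\frac14)$ at $t-1,t,t+1$ and zero elsewhere, and let $X'=X-\mathbf 1_t$. The kernel $a_j=1-|j|/w$ has loss at most $3/(8w^2)$ on $X'$. The kernel $(-1)^ja_j$ satisfies the same bound on $X$. Yet $(X,d)$ and $(X',d+1)$ produce identical data when the jump is at $t$, so every estimator errs by at least $1/2$ in one of the two cases. Two incompatible values of $d$ can thus each be supported by an excellent kernel. The decreasing ridge in (2.4) is what selects the right value at most locations.

Third, take $\beta=1$ in Theorem 4. Then

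$$\psi_n^2=\frac\pi2\left(\frac{3\pi}2\right)^{1/3}\left(\frac{R\sigma^2}{n}\right)^{2/3}\approx2.63\left(\frac{R\sigma^2}{n}\right)^{2/3}.$$

At $r(x)=Rx$, the rectangular kernels in Remark 3 of Wu and Chu (1993) have asymptotic risk $R^2b^2+2\sigma^2/(nb)$ with bandwidth $b$. Even with the best $b$, their constant is $3$. For general $\beta$, the proof of Theorem 4 approaches the minimax risk with weights on the observations whose Fourier transform tends to a multiple of $\operatorname{sign}(\omega)\min(|g\omega|^\beta,|g\omega|^{-1})$.

## 5. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the order on symmetric matrices. Put $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^\pi f$. The transfer function of $a$ is $\sum_ja_je^{ij\theta}$.

Let $\Gamma=\Gamma(X)$, which commutes with $\Pi$. For $t\in\mathcal T$, let $H_t$ be the $L\times L$ Toeplitz matrix with $(j,k)$ entry $X_{t+j-k}$, and let $S_t=(H_t+H_t^T)/2$.

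**LEMMA 1.** *For $t\in\mathcal T$ and real $u$,*

$$\Gamma(X+u\mathbf 1_t)=\Gamma+2uS_t+u^2I, \tag{5.1}$$

$$S_t^2\preceq\Gamma,\qquad\sum_{t\in\mathcal T}S_t^2\preceq L\Gamma. \tag{5.2}$$

*If $B$ is symmetric and commutes with $\Pi$, then*

$$\sum_{t\in\mathcal T}(\operatorname{tr}BS_t)^2\le L\operatorname{tr}(B\Gamma B). \tag{5.3}$$

PROOF. The entry $X_t$ occurs in the windows $X^{(t-k)}$, $k=1,\dots,L$, at position $k$. These windows are the columns of $H_t$. Since $\Pi H_t\Pi=H_t^T$, expansion gives (5.1). The same identity gives, for any vector $v$,

$$|S_tv|^2\le\frac{|H_t^Tv|^2+|H_t^T\Pi v|^2}2=\frac12\sum_{i=t-L}^{t-1}\left[(v^TX^{(i)})^2+(v^T\Pi X^{(i)})^2\right].$$

Each $i$ occurs for at most $L$ values of $t$, which proves (5.2).

Finally, $\operatorname{tr}BS_t=\operatorname{tr}BH_t=\sum_k(BX^{(t-k)})_k$. By the Cauchy–Schwarz inequality, the left side of (5.3) is at most $L\sum_i|BX^{(i)}|^2$. This equals $L\operatorname{tr}(B\Gamma B)$ because $|B\Pi x|=|Bx|$. □

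For $\lambda>0$, and also for $\lambda=0$ when $\Gamma$ is nonsingular, put $G=\Gamma+\lambda I$ and $\tau=\operatorname{tr}G^{-1}$. Let $\rho=\rho(\lambda)$ be the square root of the least eigenvalue of $G$, and define

$$e_t(\lambda)=\frac{\operatorname{tr}(G^{-1}S_t)}\tau,\qquad\ell_t(\lambda)=\frac{\|G^{-1}S_t\|_F^2}\tau.$$

Thus $e_t$ is the error at $t$ of the kernel (2.3) fitted to the true $X$, and $\ell_t$ measures the leverage of $t$ in that fit. We need to control both for all $\lambda$ at once.

**LEMMA 2.** *We have $\sum_{t\in\mathcal T}\ell_t(\lambda)\le L$ for each $\lambda$, and*

$$\sum_{t\in\mathcal T}\sup_{\lambda>0}\ell_t(\lambda)\le L(1+\log L),\qquad\sum_{t\in\mathcal T}\sup_{\lambda>0}\frac{e_t(\lambda)^2}{\rho(\lambda)^2}\le6L.$$

PROOF. Let $\mu_1\le\dots\le\mu_L$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $v_i$, and put $b_i=(\mu_i+\lambda)^{-1}$. Let $\xi_{it}=|S_tv_i|^2/\mu_i$. If $\mu_i=0$, then $S_tv_i=0$ by (5.2), and we set $\xi_{it}=0$. By (5.2), $\sum_t\xi_{it}\le L$. Since $\tau\ge ib_i$,

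$$\ell_t(\lambda)=\sum_i\frac{b_i^2\mu_i}\tau\xi_{it}\le\sum_i\frac{b_i}\tau\xi_{it}\le\sum_i\frac{\xi_{it}}i.$$

Both assertions about $\ell_t$ follow.

Next, $f_t=e_t/\rho$ equals $\operatorname{tr}BS_t$, where $B=G^{-1}/(\tau\rho)$ has eigenvalues $b_ib_1^{1/2}/\tau$. Their logarithmic derivatives in $\lambda$ are

$$-b_i-b_1/2+\sum_jb_j^2/\tau,$$

which are at most $3b_1/2$ in absolute value. Also, $f_t\to0$ as $\lambda\to\infty$, so $\sup f_t^2\le2\int_0^\infty|f_tf_t'|\,d\lambda$. Apply (5.3) to $B$ and to its derivative, and use the Cauchy–Schwarz inequality in $t$. This gives

$$\sum_t\sup_\lambda f_t^2\le3L\int_0^\infty b_1\operatorname{tr}(B\Gamma B)\,d\lambda=3L\int_0^\infty\nu^{-2}\sum_i\mu_ib_i^2\,d\lambda,$$

where $\nu=\tau/b_1\ge1$. Now $\nu'=\sum_i(\mu_i-\mu_1)b_i^2$ and $\sum_ib_i^2\le b_1^2\nu$. The last integrand is therefore at most $\nu'/\nu^2+\mu_1b_1^2$. Each of these two terms has integral at most $1$. □

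Fix $t\in\mathcal T$ and omit it from the notation. Put

$$G(u)=G+2uS+u^2I,\qquad\Phi_\lambda(u)=-\frac{\operatorname{tr}(G(u)^{-1}S)}{\operatorname{tr}G(u)^{-1}}.$$

By (2.3), (2.4) and (5.1), the quantities $u_k=d-d^{(k)}$ satisfy

$$u_0=-X_t,\qquad u_{k+1}=\Phi_{\lambda_k}(u_k). \tag{5.4}$$

**LEMMA 3.** *For $|u|\le\rho/10$,*

$$(1-|u|/\rho)^2G\preceq G(u)\preceq(1+|u|/\rho)^2G, \tag{5.5}$$

$$|\Phi_\lambda'(u)|\le4\left(\ell^{1/2}+|u|/\rho\right)\left(\ell^{1/2}+|\Phi_\lambda(u)|/\rho\right). \tag{5.6}$$

*If $\ell^{1/2}\le1/40$ and $|e|\le\rho/40$, then $\Phi_\lambda$ maps $[-\rho/10,\rho/10]$ into $[-\rho/20,\rho/20]$, with Lipschitz constant at most $1/16$.*

PROOF. By (5.2), $|v^TSv|\le|v|(v^TGv)^{1/2}$. Hence $v^TG(u)v$ lies between the two numbers $((v^TGv)^{1/2}\pm|u||v|)^2$. Since $|v|\le(v^TGv)^{1/2}/\rho$, (5.5) follows.

Differentiation gives

$$\Phi_\lambda'(u)=\frac{2\operatorname{tr}\left[G(u)^{-1}(S+uI)G(u)^{-1}(S+\Phi_\lambda(u)I)\right]}{\operatorname{tr}G(u)^{-1}}.$$

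For symmetric $A$, let $\|A\|_u=\|G(u)^{-1/2}AG(u)^{-1/2}\|_F$. The numerator is at most $2\|S+uI\|_u\|S+\Phi_\lambda(u)I\|_u$ in absolute value. By (5.5), $\|A\|_u\le0.9^{-2}\|A\|_0$, and the denominator is at least $1.1^{-2}\tau$. Furthermore,

$$\|S\|_0^2=\operatorname{tr}[(G^{-1}S)^2]\le\ell\tau,\qquad\|I\|_0^2=\operatorname{tr}G^{-2}\le\tau/\rho^2.$$

Since $2(1.1)^2(0.9)^{-4}<4$, this proves (5.6).

For the last assertion, note that $\Phi_\lambda(0)=-e$. Take the largest subinterval of $[-\rho/10,\rho/10]$ containing $0$ on which $|\Phi_\lambda|\le\rho/10$. There (5.6) gives $|\Phi_\lambda'|\le1/16$, and so $|\Phi_\lambda|\le\rho/40+\rho/160<\rho/20$. By continuity, the subinterval is the whole interval. □

The last lemma reduces general kernels to symmetric ones.

**LEMMA 4.** *Let $a$ be a kernel of half-width $w\ge1$, and let $m\ge w$ be an integer. There is a symmetric kernel $a'$ of half-width $2w+m$ with $Q(a')\le(1+C(w/m)^{1/2})Q(a)$.*

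PROOF. Let $f$ be the transfer function of $a$. Then $|f|$ is even and $\langle|f|\rangle\ge a_0=1$. Put $b=(wm)^{1/2}$ and

$$P(\theta)=\sup_y\frac{|f(y)|}{(1+b|\theta-y|)^2},$$

with distances taken on the circle. The function $P$ is even and positive, $P\ge|f|$, and $P(\theta)\le(1+b|\theta-y|)^2P(y)$. Integrating $f'$ along the shorter arc from $\theta$ to $y$ shows that

$$P(\theta)\le|f(\theta)|+\int_{-\pi}^\pi\frac{|f'(z)|}{(1+b|\theta-z|)^2}\,dz.$$

Bernstein's inequality states that $\langle|f'|\rangle\le w\langle|f|\rangle$ for trigonometric polynomials of degree at most $w$ [Zygmund (1959), Chapter X]. Hence $\langle P\rangle\le(1+2w/b)\langle|f|\rangle$.

Let $\mathcal J$ be the Jackson kernel: an even nonnegative trigonometric polynomial of degree at most $m$, with $\langle\mathcal J\rangle=1$ and $\langle\theta^2\mathcal J\rangle\le Cm^{-2}$. Put

$$A=\langle(1+b|\theta|)^2\mathcal J\rangle\le1+Cb/m.$$

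Let $q$ be the convolution of $\mathcal J$ with $1/P$. The comparison between $P(\theta)$ and $P(y)$, together with Jensen's inequality, gives $A^{-1}\le qP\le A$. Therefore

$$\langle|f|^2q\rangle\ge\frac{\langle|f|^2/P\rangle}A\ge\frac{\langle|f|\rangle^2}{A\langle P\rangle}\ge\frac1{A(1+2w/b)}.$$

Let $a'$ have transfer function $|f|^2q/\langle|f|^2q\rangle$. It is a symmetric kernel of half-width $2w+m$. It consists of $a$ followed by a filter of half-width $w+m$, whose transfer function $\bar fq/\langle|f|^2q\rangle$ has modulus at most $A^2(1+2w/b)$. The terms of $Q(a')$ involve only the values $(aX)_s$ with $w<s\le N-w$. Extend these values by zero and apply Parseval's identity. □

**PROOF OF THEOREM 1.** If $X=0$, then $\hat d_t=d$ for all $t$ and there is nothing to prove. Otherwise, call $t\in\mathcal T$ *regular* if

$$X_t^2\le\sum_{s\ne t}X_s^2,\qquad\sup_{\lambda>0}\ell_t(\lambda)^{1/2}\le\frac1{40},\qquad\sup_{\lambda>0}\frac{|e_t(\lambda)|}{\rho(\lambda)}\le\frac1{40}.$$

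The first condition fails for at most one $t$. By Lemma 2, all but $CL(1+\log L)$ of the indices $1,\dots,N$ are regular.

Let $t$ be regular. Then $\lambda_0>0$ and $|u_0|\le\rho(\lambda_0)/10$. Since $\rho(\lambda_{k+1})\ge\rho(\lambda_k)/2$, Lemma 3 and (5.4) give by induction

$$|u_{k+1}|\le\rho(\lambda_k)/20\le\rho(\lambda_{k+1})/10. \tag{5.7}$$

If $\Gamma$ is singular, then $\rho(\lambda_k)\to0$. Thus $\hat d_t=d$ and $\hat V_t=V=0$, and we take $E$ to consist of the indices that are not regular.

Suppose that $\Gamma$ is nonsingular, and let $\rho$, $\tau$, $e_t$ and $\ell_t$ now denote the values at $\lambda=0$. By continuity, Lemma 3 applies at $\lambda=0$, so $\Phi_0$ has a unique fixed point $u_*$ in $[-\rho/10,\rho/10]$. By (5.7), $u_k$ lies in this interval for large $k$, and $\Phi_{\lambda_k}\to\Phi_0$ uniformly on it. Hence

$$|u_{k+1}-u_*|\le|u_k-u_*|/16+o(1).$$

The iteration therefore converges, and $d-\hat d_t=u_*$.

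The Lipschitz bound gives $|u_*|\le2|e_t|$, and also $|\Phi_0|\le2|e_t|$ between $0$ and $u_*$. Put $\kappa_t=\ell_t+e_t^2/\rho^2$. By (5.6), $|\Phi_0'|\le32\kappa_t$ between $0$ and $u_*$. Consequently,

$$|\hat d_t-d|\le(1+64\kappa_t)|e_t|. \tag{5.8}$$

Inequality (5.3) with $B=\Gamma^{-1}/\tau$ gives

$$\sum_{t\in\mathcal T}e_t^2\le L/\tau=V. \tag{5.9}$$

Since $\tau\rho^2\ge1$, Lemma 2 and (5.9) show that $\sum_t\kappa_t\le2L$.

Let $E$ consist of the indices that are not regular and those with $\kappa_t>\eta/200$. There are at most $400L/\eta$ of the latter. Now (3.1) follows from (5.8), (5.9) and $(1+0.32\eta)^2\le1+\eta$. For $t\notin E$ we have $|u_*|/\rho\le2(\eta/200)^{1/2}$. By (5.5), $\hat V_t/V$ lies between the numbers $(1\pm|u_*|/\rho)^2$, which proves (3.2).

For (3.3), we may assume that $\Gamma$ is nonsingular. Let $a$ be symmetric and $w<k\le L-w$. Define $v\in\mathbb R^L$ by $v_j=a_{j-k}$, with zeros outside the support. Then

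$$v^TX^{(i)}=(aX)_{i+k},\qquad v^T\Pi X^{(i)}=(aX)_{i+L+1-k},$$

so $v^T\Gamma v\le Q(a)$. By the Cauchy–Schwarz inequality,

$$1=v_k^2\le(\Gamma^{-1})_{kk}\,v^T\Gamma v\le(\Gamma^{-1})_{kk}Q(a).$$

Summing over the $L-2w$ values of $k$ proves (3.3).

For (3.4), the case $w=0$ is covered by (3.3). If $1\le w\le L/16$, take $m=\lceil(wL^2)^{1/3}/4\rceil$. Then $m\ge w$ and $2w+m\le0.3L$. Apply Lemma 4 and then (3.3) to $a'$. □

**PROOF OF THEOREM 2.** Let $V_J$ be the value of $V$ for $(X_s)_{s\in J}$ with $L=L_J$. Consider any intervals and kernels as in the theorem. Within $D_k$, take all dyadic intervals whose length lies in $(\eta|D_k|/2,\eta|D_k|]$. They cover all but $2\eta|D_k|$ of its indices. They are cells, because

$$L_J\ge w_k/(4\eta^3)\ge16w_k.$$

Together they form a family $\mathcal F$ allowed in step 3. By (3.4),

$$\sum_{J\in\mathcal F}V_J\le(1+C\eta)\sum_kQ_{D_k}(a^k). \tag{5.10}$$

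In particular, the theorem is vacuous if no family is allowed, and we may assume that one is.

Put $\theta=\eta^2/\log N$, and apply Theorem 1 on each cell with $\theta^2$ in place of $\eta$. The exceptional set of $J$ has size at most

$$C\gamma|J|(\log N+\theta^{-2})\le C\eta|J|/\log N.$$

Each index lies in at most $C\log N$ cells, so the union $E_1$ of these sets has size at most $C\eta N$.

If $t\notin J$, then $\hat V_J=V_J$. If $t\in J\setminus E_1$, then by (3.2) either both are zero or their logarithms differ by at most $2\theta$. Their rounded values then differ with probability at most $2\theta/\eta$. Let $E_2$ be the set of $t\notin E_1$ for which some pair of rounded values differs. Summing over cells gives $\mathbb E|E_2|\le C\eta N$.

Let $\mathcal F^*$ be the family that step 3 would select from the rounded true values $V_J$. It does not depend on $t$, and it is the selected family for every $t\notin E_1\cup E_2$. Let $E$ be the union of $E_1$, $E_2$ and the at most $3\eta N$ indices not covered by $\mathcal F^*$. By (3.1) and the choice of $\mathcal F^*$,

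$$\sum_{t\notin E}(\hat d_t^*-d)^2\le(1+\theta^2)\sum_{J\in\mathcal F^*}V_J\le(1+\theta^2)e^\eta\sum_{J\in\mathcal F}V_J.$$

Combining this with (5.10) completes the proof. □

**PROOF OF THEOREM 3.** Choose $m$ so that $h=\sum_{j=0}^m(j+1)^{-1}>800K$. The Laguerre polynomials $L_j^{(1)}$ satisfy

$$\int_0^\infty L_j^{(1)}e^{-x}dx=1,\qquad\int_0^\infty L_i^{(1)}L_j^{(1)}xe^{-x}dx=(j+1)I_{[i=j]}.$$

Thus $q=\sum_{j=0}^mL_j^{(1)}/(j+1)$ satisfies $\int_0^\infty qe^{-x}dx=\int_0^\infty q^2xe^{-x}dx=h$.

Let $k=\lfloor w/m\rfloor$ and $D=\{w+1,\dots,w+k\}$. Take $d$ and $X_s$, $s\in D$, to be independent standard normal variables. Set $Z_0$ and all other increments to zero. Put

$$P(\theta)=k^{-1}\Big|\sum_sX_se^{is\theta}\Big|^2.$$

For distinct $\theta,\theta'\in(0,\pi)$, the pair $(P(\theta),P(\theta'))$ converges in law to two independent standard exponential variables as $k\to\infty$. Each moment of $P(\theta)$ is bounded uniformly in $\theta$ and $k$. By dominated convergence of means and variances, $\langle f(P)\rangle\to\int_0^\infty fe^{-x}dx$ in probability for every polynomial $f$.

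With probability tending to $1$, $q(P)/\langle q(P)\rangle$ is therefore the transfer function of a symmetric kernel $a$ of half-width $w$, and Parseval's identity gives

$$Q(a)\le k\frac{\langle q(P)^2P\rangle}{\langle q(P)\rangle^2}\le\frac{2k}h. \tag{5.11}$$

If the jump is at $t\in D$, the conditional law of $d$ given the data is normal with variance $1/2$. Hence $|\tilde d_t-d|\le0.1$ with probability at most $0.2/\sqrt\pi<1/8$. By Markov's inequality, with probability at least $3/4$ the error exceeds $0.1$ at $k/2$ or more of these locations.

For large $w$, some realization has both this property and (5.11). For that realization, removing at most $k/4$ locations leaves a total squared error of at least $k/400>KQ(a)$. Take $c=1/(8m)$. □

**PROOF OF THEOREM 4.** We first prove (3.7). All remainders are uniform over $\Theta$.

Split the errors into blocks of length $v$. By Kolmogorov's maximal inequality, the probability that some partial sum within a block exceeds $\epsilon v$ in absolute value is $O(n/(\epsilon v)^2)=o(1)$. The errors thus contribute $o_p(1)$ to (3.6), uniformly in $s$. The class (A.1) is equicontinuous, so the trend contributes $o(1)$.

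With probability tending to $1$, $t_1$ is farther than $2v$ from the ends and from the other jumps. The steps then contribute $|d_1|$ at $s=t_1$, and at most $|d_1|-\delta$ when $|s-t_1|>v$. So $|\tilde t-t_1|\le v$ with probability tending to $1$. Since $v=o(k)$, the two locations lie in the same slot with probability tending to $1$.

The loss is bounded, so we may define $(c,s)$ by the slot of $t_1$ and condition on $1\le s\le N$. Given $c$, the index $s$ is then uniform and independent of the errors. The means $\bar Y_i$ follow (2.1) with a jump of size $d_1$ at $s$, and the corresponding $Z$ does not depend on $s$.

The other jumps affect at most $2(p-1)$ increments of $Z$. Delete these, and delete any remaining interval shorter than $\eta N/(4p)$. For large $n$, the intervals left satisfy the conditions of Theorem 2 with the common half-width $w=\lfloor N/(\log N)^{14}\rfloor$. Hence, for any nonrandom kernel $a$ of this half-width,

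$$\mathbb E\min\{M,\psi_n^{-2}(\hat d-d_1)^2\}\le o(1)+(1+o(1))\max_c\frac{\mathbb EQ^\circ(a)}{N\psi_n^2}, \tag{5.12}$$

where $Q^\circ$ is computed from the means $\bar r_i+\bar\varepsilon_i$ of the trend and errors alone.

We now choose $a$. Put $h=km/n$ and $\zeta=h/g$. Then $Nh\to1$, $\zeta\to0$, and $w\zeta$ grows at least as fast as a positive power of $n$. Let $\varphi$ be a nonzero, even, infinitely differentiable function with compact support in $\mathbb R\setminus\{0\}$, such that

$$0\le\varphi(x)\le\varphi_*(x)=\min(|x|^{\beta-1},x^{-2}).$$

Write $z(\theta)=|1-e^{i\theta}|$. The $j$th derivative of $\varphi(\theta/\zeta)/z(\theta)^{2\beta}$ on $[-\pi,\pi]$ is $O(\zeta^{-2\beta-j})$. Its Fourier partial sum of degree $w-\beta$ therefore has uniform error $O(\zeta^{-2\beta-j}w^{1-j})$ for every $j\ge2$, which is smaller than any negative power of $n$. Let $F$ be this partial sum multiplied by $z^{2\beta}$. Then

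$$\langle F\rangle\sim\frac\zeta{2\pi}\int\varphi,\qquad\sup\frac{|F|}{z^{\beta-1}}\le(1+o(1))\zeta^{1-\beta},\qquad\langle F^2z^2\rangle\sim\frac{\zeta^3}{2\pi}\int x^2\varphi^2.$$

Let $a$ have transfer function $F/\langle F\rangle$.

The $\beta$th difference of $r$ with step $h$ is $h^\beta$ times the mean of $r^{(\beta)}(x+hU_1+\dots+hU_\beta)$, where the $U_j$ are independent and uniform on $[0,1]$. Successive bins are translates by $h$. Jensen's inequality thus gives

$$\sum_i(\Delta^\beta\bar r_i)^2\le h^{2\beta-1}R^2.$$

The kernel acts on $\Delta^\beta\bar r$ through a filter whose transfer function has modulus $|F|/(\langle F\rangle z^{\beta-1})$. The $\bar\varepsilon_i$ are independent with variance $(1+o(1))\sigma^2/(nh)$. By Parseval's identity,

$$\frac{\mathbb EQ^\circ(a)}N\le(1+o(1))\left(\frac{2\pi}{\int\varphi}\right)^2\left[R^2g^{2\beta}+\frac{\sigma^2}{2\pi ng}\int x^2\varphi^2\right].$$

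We have $\int\varphi_*=2(\beta+1)/\beta$ and $\int x^2\varphi_*^2=4(\beta+1)/(2\beta+1)$. With these values the right side equals $(1+o(1))\psi_n^2$. Insert the bound in (5.12), let $n\to\infty$, and then let $\varphi$ increase to $\varphi_*$. This proves (3.7).

For (3.8), we use a Gaussian prior in the manner of Pinsker (1980). Fix $\kappa>1$ and $A>0$, and put $g'=\kappa g$. Take a single jump, with

$$d_1=2\delta+\xi,\qquad r(x)=b-\xi x+r_0(x),$$

$$r_0(x)=\sqrt{2/n}\sum_{1\le j\le1/(2\pi g')}\omega_j\left(\xi_j\cos2\pi jx+\xi_j'\sin2\pi jx\right),$$

where $\omega_j^2=\sigma^2((2\pi jg')^{-\beta-1}-1)$. The variables $\xi\sim N(0,A\psi_n^2)$, $b\sim N(0,\psi_n)$ and $\xi_j,\xi_j'\sim N(0,1)$ are independent of one another, of $t_1$ and of the errors.

By Riemann summation, the mean of $\int(r_0^{(\beta)})^2$ is asymptotic to

$$\frac{\sigma^2}{\pi ng'^{\,2\beta+1}}\left(\frac1\beta-\frac1{2\beta+1}\right)=\kappa^{-2\beta-1}R^2,$$

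and its variance is $O(g)$. Also, $\mathbb E\sup|r_0|=O(g^{\beta/2}\log n)$, while $b$ and $\xi$ tend to $0$ in probability. The prior probability of $\Theta$ therefore tends to $1$.

Given $t_1$, subtract the known step of size $2\delta$. The data become $\xi y$ plus a centered Gaussian vector independent of $\xi$, where $y_i=I_{[i\ge t_1]}-i/n$. The covariance of that vector is circulant. Its eigenvalue is $\sigma^2+n\psi_n$ at frequency $0$, and

$$\sigma^2\max\{1,(2\pi|j|g')^{-\beta-1}\}$$

at frequency $j$, $0<|j|\le n/2$.

The cyclic differences of $y$ are $I_{[i=t_1]}-1/n$. Hence its unitary Fourier coefficient at $j\ne0$ has squared modulus $(4n\sin^2(\pi j/n))^{-1}$. At $j=0$, the squared modulus is at most $n$. The Fisher information for $\xi$ is therefore

$$O(\psi_n^{-1})+(1+o(1))\frac n{\pi\sigma^2}\int_0^\infty\frac{\min\{1,(g'x)^{\beta+1}\}}{x^2}\,dx=\frac{\kappa+o(1)}{\psi_n^2}.$$

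The posterior law of $\xi/\psi_n$ is normal, with variance tending to $(\kappa+A^{-1})^{-1}$. Its mean minimizes the posterior truncated quadratic loss, because the normal density is symmetric and unimodal. Parameters outside $\Theta$ contribute $o(1)$ to the Bayes risk. The lower limit of the minimax risk is thus at least

$$\mathbb E\min\{M,\chi_1^2/(\kappa+A^{-1})\}.$$

Letting $\kappa\downarrow1$, $A\to\infty$ and $M\to\infty$ proves (3.8). □
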